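# Adaptive Accelerated Gradient Descent on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a line-search-free momentum method, RAdaNAG, for geodesically convex, locally smooth functions on complete Riemannian manifolds. Its last iterate converges at the rate $\mathcal O(1/k^2)$. This improves the $\mathcal O(1/k)$ theorem of Park et al. (2026), and needs neither generalized geodesic convexity nor a known bound on the distortion constant $\zeta$. Given a lower bound on sectional curvature, the method uses $\mathcal O(\zeta\log(2\zeta)+\sqrt{\zeta LR^2/\varepsilon})$ gradients, without knowing the local smoothness constant $L$ or the initial radius $R$. Given no curvature information, a variant with finitely many restarts has rate $o(1/k^2)$ and convergent iterates on every complete manifold.

## 1 Introduction

Let $M$ be a complete Riemannian manifold and let $f$ be geodesically convex. We study

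$$\min_x f(x)$$

when the gradient of $f$ is only locally Lipschitz, with an unknown constant. An *adaptive* method computes its step size from values and gradients it has already seen, and does not retry a step.

Park et al. (2026, Theorem 4.1) proved a non-ergodic $\mathcal O(1/k)$ rate for one such method, RAdaGD. Their theorem has three limitations:

(i) it requires *generalized* geodesic convexity, which excludes even the Fréchet mean problem in negative curvature;

(ii) it requires a known bound $\bar\zeta$ on the metric distortion, and its variants require a known distance bound or bounded distortion;

(iii) its rate falls short of the $\mathcal O(1/k^2)$ attained by Euclidean adaptive methods (Li & Lan, 2025; Suh & Ma, 2025).

They leave adaptive acceleration open. They also ask whether adaptivity must cost a factor $\bar\zeta$ relative to Riemannian gradient descent (RGD) with a fixed step.

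We remove all three limitations with the *Riemannian Adaptive Nesterov Accelerated Gradient* method (RAdaNAG). We know of no earlier line-search-free adaptive method with an accelerated rate on general manifolds.

### 1.1 Contributions

- We prove the last-iterate bound $\mathcal O(\zeta LR^2/k^2)$ after $\mathcal O(\zeta\log(2\zeta))$ iterations (Theorem 4.1). The corresponding bounds for the explicit non-adaptive methods of Kim & Yang (2022) and Zhou (2026) carry at least $\zeta^2$. Those methods also need $L$, a distance bound and two-sided curvature bounds.
- We replace generalized geodesic convexity by a co-coercivity inequality for gradient *norms*. It follows from ordinary geodesic convexity and a lower curvature bound (Proposition 3.1).
- We tune the friction from an observed energy dissipation. No distance bound is supplied, and boundedness of the iterates is a conclusion (Corollary 4.3).
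- With unknown and possibly unbounded curvature, we obtain the rate $o(1/k^2)$ and convergence to a minimizer (Theorem 4.6).

## 2 Preliminaries

Earlier work is discussed in Appendix A. The manifold $M$ is smooth, connected, complete and finite-dimensional. We write $\mathbb B(x,r)$ and $\overline{\mathbb B}(x,r)$ for open and closed balls. The vector $\log_xy$ is the initial velocity of any minimizing geodesic from $x$ to $y$ in unit time. It need not be unique.

**Assumption 2.1.** *On a ball $U=\overline{\mathbb B}(x_\star,r_U)$, the following hold for some $K\ge0$ and $L>0$.*

*(i) All sectional curvatures are at least $-K$.*

*(ii) The function $f$ is $C^1$ near $U$ and convex along each geodesic segment in $U$. Its minimum on $U$ is $f_\star=f(x_\star)$.*

*(iii) Each geodesic $c:[0,1]\to U$, with parallel transport $\Gamma$, satisfies $\|\Gamma\operatorname{Grad}f(c(0))-\operatorname{Grad}f(c(1))\|\le L\|\dot c\|$.*

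Since $U$ is compact, (i) always holds for some $K$. Condition (iii) holds for some $L$ if $f$ is locally geodesically smooth in the sense of Park et al. (2026), as one sees by cutting $c$ into minimizing pieces. This includes every $C^2$ function. Along geodesics in $U$, condition (iii) gives

$$
\begin{aligned}
f(\exp_xu)&\le f(x)+\langle\operatorname{Grad}f(x),u\rangle+\tfrac L2\|u\|^2,\\
\|\operatorname{Grad}f(\exp_xu)\|&\le\|\operatorname{Grad}f(x)\|+L\|u\|.
\end{aligned}\tag{1}
$$

The distortion function is $\zeta(r)=\sqrt K r\coth(\sqrt Kr)$, with value $1$ when $Kr=0$. It satisfies

$$\max\{1,\sqrt Kr\}\le\zeta(r)\le\sqrt{1+Kr^2}.$$

## 3 Co-coercivity under geodesic convexity

Park et al. use generalized geodesic convexity to control the difference of two transported gradients. For our method it is enough to compare their norms. Both results of this section are proved in Appendix B.

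**Proposition 3.1.** *Under Assumption 2.1, let $\ell=d(x,y)$ satisfy $\sqrt K\ell\le1/4$ and $\overline{\mathbb B}(x,3\ell)\subseteq U$. Put*

$$\beta=f(x)-f(y)-\langle\operatorname{Grad}f(y),\log_yx\rangle\ge0.$$

*Then, with $\lambda=2\sinh(1/2)<1.043$,*

$$\|\operatorname{Grad}f(y)\|\le\lambda\left(\|\operatorname{Grad}f(x)\|+\sqrt{2L\beta}\right).\tag{2}$$

### 3.1 A modified distance function

In negative curvature, the Hessian of the squared distance grows with the distance. We therefore use

$$\psi(r)=K^{-1}\log\cosh(\sqrt Kr),\qquad\text{with }\psi(r)=r^2/2\text{ if }K=0.$$

**Lemma 3.2.** *(i) The function $\psi$ is even and convex, and $\psi''\le1$. For $r\ge0$,*

$$\psi'(r)=\frac r{\zeta(r)},\qquad \sqrt K\psi'(r)\le1,\qquad \psi(r)\le \frac{r^2}2,\qquad \sqrt K\psi(r)\le r,$$

$$\zeta(r)\le1+K\psi(r),\qquad r^2\le2\psi(r)+K\psi(r)^2\le2r^2.$$

*(ii) Let the curvature be at least $-K$ on an open ball $O$ centered at $z$, and put $h=\psi(d(\cdot,z))$. For every geodesic $c$ in $O$, the function $h(c(\tau))-\tau^2\|\dot c\|^2/2$ is concave. For $x\in O$, the right derivative $h'(x;u)$ of $h(\exp_x\tau u)$ at $\tau=0$ exists and satisfies*

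$$|h'(x;u)|\le\psi'(d(x,z))\|u\|,\qquad h'(x;u)\le-\frac{\langle u,\log_xz\rangle}{\zeta(d(x,z))}.\tag{3}$$

## 4 Convergence analysis of RAdaNAG

An iteration of Algorithm 1 uses one function value, one gradient, two exponential maps and two logarithms. It uses no parallel transport. We write $\operatorname{clip}_\rho$ for projection onto the tangent ball of radius $\rho$.

**Algorithm 1 (RAdaNAG).**

**Input:** $x_0\in M$, $\eta>0$, $\kappa\ge0$. Set $\rho=\kappa^{-1/2}\in(0,\infty]$, $p_0=0$, $A_0=1$, $B_0=\eta$ and $D_0=0$.

**For** $k=0,1,\dots$:

1. Set $\xi_k=200+22\kappa D_k$. Let $t_k\ge4$ solve $t_k(t_k-1)=12+A_k/\xi_k$, and set $\gamma_k=1/(\xi_k(t_k-1))$.
2. Set $y_k=\exp_{x_k}(p_k/t_k)$ and $g_k=\operatorname{Grad}f(y_k)$. Stop if $g_k=0$.
3. If $k\ge1$, set $\delta_k=f(y_k)+\langle g_k,\log_{y_k}x_k\rangle-f(y_{k-1})$. Let $b_k$ be the positive root of
$$\delta_kb+s_{k-1}\|g_k\|^2b^2=\tfrac14s_{k-1}\|g_{k-1}\|^2,\tag{4}$$
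and set $B_k=\min\{1+\gamma_{k-1},b_k\}B_{k-1}$.
4. Set $s_k=B_k/(A_k+12\xi_k)$ and
$$x_{k+1}=\exp_{y_k}(-s_kg_k),\quad w_k=\log_{x_{k+1}}x_k,\quad p_{k+1}=\operatorname{clip}_\rho\big(-(t_k-1)w_k\big).$$
5. Compute the dissipation
$$e_k=\frac{\|p_k\|^2}{2t_k}+\frac{t_k(t_k-1)\|w_k\|^2-\|p_{k+1}\|^2}{2}+\frac{t_k(t_k-1)}5s_k^2\|g_k\|^2.\tag{5}$$
Set $D_{k+1}=D_k+\min\{e_k,4\rho\sqrt{e_k}\}$ and $A_{k+1}=\sqrt{1+\gamma_k}\,A_k$.

Step 3 adapts to local smoothness, and the step size can move in either direction. The quantity $\xi_k$ takes the place of the unknown distortion constant.

**Theorem 4.1.** *Let $R=d(x_0,x_\star)+\eta\|\operatorname{Grad}f(x_0)\|>0$. Suppose Assumption 2.1 holds on $U=\overline{\mathbb B}(x_\star,2R)$ with $K=\kappa$, and write $\zeta=\zeta(R)$. The iterates of RAdaNAG stay in $U$. Either the method stops at a minimizer, or the following hold with a universal constant $C$.*

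*(i) For all $k\ge0$,*

$$f(y_k)-f_\star\le CR^2\left(L\omega_k+\frac{\omega_k^2}{\eta}\right),\qquad \omega_k=\frac{\zeta}{(k+\zeta)^2}+e^{-k/(C\zeta)}.$$

*(ii) If $\eta\ge1/L$ and $k\ge C\zeta\log(2\zeta)$, then*

$$f(y_k)-f_\star\le\frac{C\zeta LR^2}{k^2},\qquad\min_{i\le k}\|\operatorname{Grad}f(y_i)\|^2\le\frac{C\zeta L^2R^2}{k^3}.$$

*(iii) We have $f(y_k)-f_\star=o(1/k^2)$, and $x_k$ and $y_k$ converge to the same minimizer.*

The condition $\eta\ge1/L$ requires no knowledge of $L$. As in Park et al., one may take $\eta=1/L_0$, where $L_0>0$ is a difference quotient of the gradient along one geodesic in $U$. Their radius also includes the initial step. With this choice of $\eta$, our ball $U$ lies inside the ball on which their Theorem 4.1, with $\alpha=1$, measures smoothness.

Now let $f$ be $L$-smooth, let $\eta$ be of order $1/L$, and put $d_0=d(x_0,x_\star)$. The bound of Park et al. is then of order $\bar\zeta^2Ld_0^2/(k+\bar\zeta)$. Part (i) is $\mathcal O(\zeta Ld_0^2/(k+\zeta))$ at every $k$, which is the fixed-step RGD bound of Zhang & Sra (2016). So their extra factor $\bar\zeta$ is avoidable when momentum is allowed. For $\kappa=0$, the rate $LR^2/k^2$ is optimal up to a constant, by the Euclidean lower bound (Nesterov, 2004).

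### 4.1 Lyapunov analysis

We first record three algebraic consequences of the algorithm. By definition,

$$B_k=\xi_kt_k(t_k-1)s_k\ge2400s_k,\qquad\gamma_kB_k=t_ks_k,\qquad\gamma_k\le\tfrac1{600}.\tag{6}$$

Since $\|p_{k+1}\|\le(t_k-1)\|w_k\|$,

$$e_k\ge\frac{\|p_k\|^2}{2t_k}+\frac{\|p_{k+1}\|^2}{2(t_k-1)}+\frac{t_k(t_k-1)}5s_k^2\|g_k\|^2.\tag{7}$$

Finally, $A_k$ and $\xi_k$ are nondecreasing, so $s_k/s_{k-1}\le B_k/B_{k-1}\le b_k$. Hence (4) gives

$$B_k\big(\delta_k+s_k\|g_k\|^2\big)\le\tfrac14B_{k-1}s_{k-1}\|g_{k-1}\|^2.\tag{8}$$

For the rest of this subsection, Assumption 2.1 holds with some $K\ge\kappa$. The input $\kappa$ may therefore be too small. Call iteration $k$ *regular* if $\sqrt K\|p_k\|/t_k\le1/4$ and

$$\Omega_k:=\overline{\mathbb B}\left(x_k,\ \frac{\|p_k\|}{t_k}+\max\left\{\frac{2\|p_k\|}{t_k},s_k\|g_k\|\right\}\right)\subseteq\mathbb B(x_\star,r_U).$$

For a minimizer $z$, put $h=\psi(d(\cdot,z))$ and define

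$$F_k=f(y_k)-f_\star,\qquad H_k=h(x_k)+h'(x_k;p_k),$$

$$V_k=B_kF_k+\tfrac14B_ks_k\|g_k\|^2+\tfrac12\xi_{k+1}\|p_{k+1}\|^2.$$

The next four results, and Theorem 4.1, are proved in Appendix C.

**Proposition 4.2.** *Let iteration $k$ be regular.*

*(i) If $k\ge1$ and $y_{k-1}\in U$, then*

$$V_k+(\xi_k-11)e_k\le V_{k-1}+\gamma_{k-1}B_{k-1}F_{k-1}.\tag{9}$$

*For $k=0$, this holds with right side $B_0F_0+B_0s_0\|g_0\|^2$.*

*(ii) If $\Omega_k\subseteq O\subseteq U$ for an open ball $O$ centered at $z$, then*

$$H_{k+1}+\frac{\gamma_kB_kF_k}{\zeta(d(y_k,z))}\le H_k+D_{k+1}-D_k.\tag{10}$$

Inequality (10) shows that the distortion can grow only through $D_k$. In (9), growth of $D_k$ increases the weight of the dissipation. Together these two effects bound both quantities.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, every iteration is regular, and*

$$d(x_k,x_\star)\le\tfrac95R,\qquad\|p_k\|\le\tfrac15R,\qquad V_k\le4R^2,\qquad D_k\le\tfrac12\psi(R).$$

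*Moreover, $\xi_k\le211\zeta(R)$ and $\sum_kB_ks_k\|g_k\|^2\le30R^2$.*

It remains to bound the weights from below.

**Lemma 4.4.** *(i) If iterations $k-1$ and $k$ are regular, then*

$$B_k\ge\min\left\{\frac{A_k^2}{A_{k-1}^2}B_{k-1},\ \frac{A_k}{101L}\right\}.$$

*(ii) Suppose $\xi_k\le\bar\xi$ for all $k$, and put $k_0=\lceil9\bar\xi\log(4\bar\xi)\rceil$. Then*

$$A_k\ge e^{k/(20\bar\xi)}\quad(k\le2k_0),\qquad A_k\ge\frac{(k+36\bar\xi)^2}{324\bar\xi}\quad(k\ge2k_0).$$

The asymptotic rate does not require the input $\kappa$ to be correct.

**Proposition 4.5.** *Suppose the method does not stop, $D_k$ and $\|p_k\|$ are bounded, and $\sup_kd(x_k,x_\star)<r_U$. Then $F_k=o(1/k^2)$, and $x_k$ and $y_k$ converge to the same minimizer.*

### 4.2 Extensions to unknown curvature

By Proposition 4.5, a wrong positive value of $\kappa$ can spoil the asymptotic rate only if $D_k$ or the iterates are unbounded. The algorithm can monitor both.

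Put $r_0=\eta\|\operatorname{Grad}f(x_0)\|$, which we may assume is positive. In stage $j=0,1,\dots$, *restarted RAdaNAG* runs Algorithm 1 from $x_0$ with $\kappa=4^j/r_0^2$. It moves to the next stage as soon as

$$\max\{d(x_k,x_0),\sqrt{D_k}\}>2^jr_0.$$

**Theorem 4.6.** *Let $M$ be any complete Riemannian manifold. Let $f:M\to\mathbb R$ be convex along geodesics and locally geodesically smooth, and suppose it has a minimizer. For every $x_0$ and $\eta>0$, restarted RAdaNAG restarts only finitely often. It either stops at a minimizer, or converges to a minimizer with*

$$f(y_k)-f_\star=o(1/k^2),$$

*where $k$ counts the iterations of all stages.*

*Proof.* Define $R$ as in Theorem 4.1, and let $-K$ bound the curvature from below on the compact ball $\overline{\mathbb B}(x_\star,2R)$. Suppose $2^j\ge\max\{3R/r_0,r_0\sqrt K\}$. Corollary 4.3 then applies to stage $j$ and gives $d(x_k,x_0)<3R$ and $\sqrt{D_k}\le R/2$. Such a stage is never abandoned, so there is a last stage.

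In the last stage, $x_k$ and $D_k$ are bounded by the restart rule, and $\|p_k\|\le\rho<\infty$. Choose $r_U>\sup_kd(x_k,x_\star)$. Assumption 2.1 holds on this ball for some $L$ and some $K\ge\kappa$, so Proposition 4.5 applies. The earlier stages shift the iteration count by a finite amount. ∎

Theorem 4.6 is asymptotic. A standard interleaving argument gives an explicit bound, at the price of returning the best point seen. Fix $\kappa_1>0$ and run copies of Algorithm 1 with $\kappa_j=4^{j-1}\kappa_1$ for $j\ge1$. In round $n\ge1$, advance copy $j$ by one iteration when $j^2$ divides $n$.

**Corollary 4.7.** *In the setting of Theorem 4.6, let $K$ and $L\ge1/\eta$ satisfy Assumption 2.1 on $\overline{\mathbb B}(x_\star,2R)$, with $K\ge\kappa_1$. The interleaved method, which is not given $K$, $L$ or $R$, finds an $\varepsilon$-minimizer within*

$$\mathcal O\left(\Big(1+\log\frac K{\kappa_1}\Big)^2\Big(\zeta\log(2\zeta)+\sqrt{\zeta LR^2/\varepsilon}\Big)\right)$$

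*gradient evaluations, where $\zeta=\zeta(R)$.*

*Proof.* The first index $J$ with $\kappa_J\ge K$ satisfies $J\le2+\log_4(K/\kappa_1)$ and $\kappa_J\le4K$. After $n$ rounds, fewer than $2n$ iterations have been made in total, and copy $J$ has made $\lfloor n/J^2\rfloor$ of them. Apply Theorem 4.1(ii) to that copy. ∎

## 5 Applications

Park et al. (2026, Appendix G.3) test two problems that their theorem does not cover. Theorem 4.1 covers both, from every starting point.

**Fréchet means.** On a Hadamard manifold, $\frac12\sum_id(x,q_i)^2$ is smooth, geodesically convex and coercive. One may take $\kappa=1$ in hyperbolic space, and $\kappa=1/2$ for positive definite matrices with the affine-invariant metric.

**Log-determinant problems.** In the latter geometry, let $f(X)=\operatorname{tr}(XQ)-\log\det X$ with $Q\succ0$. Along a geodesic $X^{1/2}e^{\tau S}X^{1/2}$, the first term is a nonnegative combination of exponentials in $\tau$, and the second is affine. Thus $f$ is geodesically convex. It is $C^\infty$ and has minimizer $Q^{-1}$, although it is not globally $L$-smooth.

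## 6 Conclusion

Geodesic convexity and local smoothness suffice for acceleration without line search on complete manifolds. A lower curvature bound gives an explicit last-iterate rate, and the rate $o(1/k^2)$ needs no curvature information.

Our constants are large and unoptimized, and we make no claim about numerical performance. We do not show that the $\zeta\log(2\zeta)$ initial phase is optimal. We also do not treat incomplete manifolds such as the Bures–Wasserstein space.

# Appendix

## A Prior work and motivation

### A.1 Riemannian acceleration

Friction proportional to $\zeta$ appears in the differential equation of Alimisis et al. (2020). Kim & Yang (2022) obtained a discrete $\mathcal O(1/k^2)$ method, assuming that its iterates stay in a prescribed domain. Zhou (2026) proves containment of the iterates, with a fixed step computed from $L$, two curvature bounds and the initial distance.

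Martínez-Rubio et al. (2023) obtained square-root dependence on $\zeta$, up to logarithms, on Hadamard manifolds. Their count is of inexact proximal steps, each requiring an inner solver.

The obstructions of Hamilton & Moitra (2021) and Criscitiello & Boumal (2022) concern the growth of complexity with the radius in negative curvature. They are consistent with our bounds, which grow with $\zeta$.

### A.2 Adaptive algorithms

Malitsky & Mishchenko (2020) introduced line-search-free adaptation to local smoothness. We borrow their device of controlling a step by a term retained from the preceding step, here through (8). Euclidean accelerated versions are due to Li & Lan (2025), Suh & Ma (2025), and Borodich & Kovalev (2025).

On manifolds, Ansari-Önnestam & Malitsky (2025) prove a best-iterate $\mathcal O(1/k)$ rate in nonnegative curvature. Yagishita & Ito (2025) bound stationarity for nonconvex problems. The closest work is Park et al. (2026).

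Our extrapolation is Nesterov's, and Proposition 3.1 adapts the classical test-point proof of co-coercivity (Nesterov, 2004). The use of separate energy and distance inequalities, and the outline of Proposition 4.5, follow Chambolle & Dossal (2015) and Attouch & Peypouquet (2016). Tuning a parameter by an observed running sum is in the spirit of Duchi et al. (2011). Dodd et al. (2024) estimate the distortion from the distance travelled.

## B Deferred proofs for Section 3

### B.1 Comparison inequalities

We use Hessian comparison in its standard support form, which follows from the second variation formula (Petersen, 2016, Chapters 6 and 12). Let $c$ be a geodesic with $c(\tau_0)\ne z$, and let $v=\log_{c(\tau_0)}z$. Suppose the curvature is at least $-K$ along the corresponding minimizing geodesic. Then there is a smooth function $\ell(\tau)\ge d(c(\tau),z)$ near $\tau_0$ such that, at $\tau_0$,

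$$\ell=\|v\|,\qquad\ell'=-\frac{\langle\dot c,v\rangle}{\|v\|},\qquad\ell''\le\frac{\zeta(\ell)}\ell\big(\|\dot c\|^2-\ell'^2\big).\tag{11}$$

We also use the fact that a continuous function on an interval is concave if, at each point, it has a smooth upper support with nonpositive second derivative.

The next lemma follows from Toponogov's hinge comparison. We include the argument to show that a local curvature bound suffices.

**Lemma B.1.** *Let $c(\tau)=\exp_y(\tau u)$, $0\le\tau\le1$, lie in a closed ball centered at $x$ on which the curvature is at least $-K$. Put $v=\log_yx$. Then*

$$d(c(1),x)^2\le\|v\|^2-2\langle u,v\rangle+\zeta(\|v\|)\|u\|^2.\tag{12}$$

*If also $\sqrt K\max\{\|u\|,\|v\|\}\le1/2$, then*

$$d(c(1),x)\le\lambda\|u-v\|.\tag{13}$$

*Proof.* We may assume $u,v\ne0$. Let $K>0$, $\nu=\sqrt K\|u\|$ and $\varphi(\tau)=\cosh(\sqrt Kd(c(\tau),x))$. By (11), $\varphi''\le\nu^2\varphi$ in the sense of upper supports. Where $c(\tau_0)=x$, use the support $\cosh(\nu(\tau-\tau_0))$.

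It follows that $\varphi(\tau)/\cosh(\nu\tau)$ is a concave function of $\tanh(\nu\tau)$. Its tangent bound at $0$ gives

$$\varphi(1)\le\cosh\nu\cosh(\sqrt K\|v\|)-\sinh\nu\sinh(\sqrt K\|v\|)\cos\angle(u,v).$$

Thus $d(c(1),x)$ is at most the third side of the same hinge in the plane of curvature $-K$. In that plane, (12) is the inequality of Zhang & Sra (2016, Lemma 5). The exponential map of that plane is $\frac{\sinh(\sqrt Kr)}{\sqrt Kr}$-Lipschitz on the tangent ball of radius $r$, which gives (13).

For $K=0$, (11) shows that $d(c(\tau),x)^2-\tau^2\|u\|^2$ is concave. Hence $d(c(1),x)\le\|u-v\|$, which gives both claims. ∎

### B.2 Proof of Proposition 3.1

Write $g=\operatorname{Grad}f(y)$, $G=\|\operatorname{Grad}f(x)\|$, $v=\log_yx$ and $m=\|g\|/\lambda-G$. We may assume $m>0$. By (1), $m\le L\ell$. Set

$$u=v+\frac m{\lambda L}\frac g{\|g\|},\qquad z=\exp_yu.$$

Then $\|u\|\le2\ell$, so this geodesic stays in $\overline{\mathbb B}(x,3\ell)$. By (13), $d(z,x)\le m/L$. Convexity at $y$ and (1) at $x$ give

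$$f(y)+\langle g,v\rangle+\frac{m\|g\|}{\lambda L}\le f(z)\le f(x)+\frac{Gm}L+\frac{m^2}{2L}.$$

Hence $\beta\ge m^2/(2L)$, which is (2). ∎

### B.3 Proof of Lemma 3.2

(i) The case $K=0$ is immediate. For $K>0$, we have $\psi'(r)=\tanh(\sqrt Kr)/\sqrt K$ and $\psi''(r)=\cosh^{-2}(\sqrt Kr)$. These give the stated upper bounds on $\psi$ and its derivatives, and hence $2\psi+K\psi^2\le2r^2$.

For $a\ge0$, the inequality $\sinh a\ge a$ gives $\tanh a\ge a/\sqrt{1+a^2}$. Integrating,

$$1+K\psi(r)\ge\sqrt{1+Kr^2}\ge\zeta(r).$$

Squaring the first inequality gives $r^2\le2\psi+K\psi^2$.

(ii) With $\ell$ as in (11), $\psi\circ\ell$ is an upper support of $h\circ c$. At the contact point,

$$(\psi\circ\ell)''\le\psi''(\ell)\ell'^2+\|\dot c\|^2-\ell'^2\le\|\dot c\|^2.$$

Where $c(\tau_0)=z$, use the support $\|\dot c\|^2(\tau-\tau_0)^2/2$. This proves concavity, and hence existence of the one-sided derivatives. The first bound in (3) holds because distance is $1$-Lipschitz. The second is the first derivative of the support. ∎

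## C Deferred proofs for Section 4

### C.1 Proof of Proposition 4.2

We drop the index $k$ and mark index $k+1$ by $+$.

**(i)** Let $v=\log_yx$. Regularity gives $\|v\|\le\|p\|/t$ and $\zeta(\|v\|)\le11/10$. By (12), applied in $\Omega_k$,

$$\|w\|^2\le\frac{\|p\|^2}{t^2}+2s\langle g,v\rangle+\frac{11}{10}s^2\|g\|^2.$$

Multiply by $\xi t(t-1)/2$ and use (5) and (6):

$$\xi e+\tfrac12\xi\|p_+\|^2\le\tfrac12\xi\|p\|^2+B\langle g,v\rangle+\tfrac34Bs\|g\|^2.$$

Clipping ensures $\kappa\|p_+\|^2\le1$, so $\frac12(\xi_+-\xi)\|p_+\|^2\le11e$. Therefore

$$V+(\xi-11)e\le\tfrac12\xi\|p\|^2+B\big(F+\langle g,v\rangle+s\|g\|^2\big).$$

For $k=0$ we have $p=v=0$, and the claim follows. For $k\ge1$ we have $F_k+\langle g,v\rangle=F_{k-1}+\delta_k$. Now apply (8), $F_{k-1}\ge0$ and $B_k\le(1+\gamma_{k-1})B_{k-1}$.

**(ii)** Write $Z=\zeta(d(y,z))$. Convexity along a minimizing geodesic from $y$ to $z$, together with (3), gives $h'(y;-sg)\le-sF/Z$.

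Apply Lemma 3.2(ii) along the extrapolation, along the gradient step, and along the minimizing geodesic from $x$ to $x_+$ continued slightly past $x_+$. This gives

$$
\begin{aligned}
h(y)&\le h(x)+h'(x;p)/t+\|p\|^2/(2t^2),\\
h(x_+)&\le h(y)-sF/Z+s^2\|g\|^2/2,\\
h'(x_+;-w)&\le h(x_+)-h(x)+\|w\|^2/2.
\end{aligned}
$$

Add these with weights $t$, $t$ and $t-1$:

$$h(x_+)+(t-1)h'(x_+;-w)+\frac{tsF}Z\le H+\frac{\|p\|^2}{2t}+\frac{ts^2\|g\|^2}2+\frac{t-1}2\|w\|^2.$$

Since $K\ge\kappa$, we have $\psi'\le\rho$. If clipping is active, it increases the directional derivative term by at most

$$\rho\big((t-1)\|w\|-\rho\big)\le\tfrac12\big((t-1)^2\|w\|^2-\|p_+\|^2\big).$$

If clipping is inactive, the increase and the right side are both zero. Also $t/2\le t(t-1)/5$, because $t\ge4$. Hence

$$E:=H_+-H+tsF/Z\le e.$$

It remains to show $E\le4\rho\sqrt e$ when $\sqrt e>4\rho$. Put $q=ts\|g\|$. We have

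- $\|w\|\le(\rho+q)/4$, by the triangle inequality;
- $F/Z\le\|g\|\psi'(d(y,z))\le\rho\|g\|$, by convexity;
- $q^2\le20e/3$, by (7).

The function $h$ is $\rho$-Lipschitz, and both momenta have norm at most $\rho$. Thus

$$E\le\rho\|w\|+2\rho^2+\rho q\le\tfrac94\rho^2+\tfrac54\rho q\le\left(\tfrac9{16}+\tfrac54\sqrt{\tfrac{20}3}\right)\rho\sqrt e\le4\rho\sqrt e.$$

Since $ts=\gamma B$, this proves (10). ∎

### C.2 Proof of Corollary 4.3

Take $z=x_\star$ and put $\bar h=\psi(R)$. We argue by induction on $n$. Suppose all iterations before $n$ are regular, $d(x_n,x_\star)\le9R/5$ and $\|p_n\|\le R/5$. If $n\ge1$, suppose also $V_{n-1}\le4R^2$. These hypotheses hold for $n=0$.

**Step 1: iteration $n$ is regular.** We have $\|p_n\|/t_n\le R/20$, so $y_n\in U$ and $F_n\ge0$. Clipping gives $\sqrt\kappa\|p_n\|/t_n\le1/4$.

Let $a=s_n\|g_n\|$. For $n=0$, we have $a\le R/2400$. For $n\ge1$, we have $-\delta_n\le F_{n-1}+R\|g_n\|/20$, so (8) gives

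$$B_n\Big(s_n\|g_n\|^2-\frac R{20}\|g_n\|\Big)\le(1+\gamma_{n-1})V_{n-1}\le5R^2.$$

Multiplying by $s_n/B_n\le1/2400$ yields $a^2-Ra/20\le(R/20)^2$, so $a\le R/10$. Thus $\Omega_n$ has radius at most $3R/20$, and it lies in $\mathbb B(x_\star,2R)$.

**Step 2: the distance inequality.** Write

$$D=D_{n+1},\qquad p=p_{n+1},\qquad d=d(x_{n+1},x_\star),\qquad P=\sum_{k=0}^n\gamma_kB_kF_k.$$

Summing (10) gives $H_k\le\bar h+D_k$ for $k\le n+1$. For $\kappa>0$, the Lipschitz bound on $h$ and clipping give $h(y_k)\le H_k+\frac54\rho^2$. By Lemma 3.2(i),

$$\zeta(d(y_k,x_\star))\le\tfrac52+\kappa(\bar h+D)\qquad(k\le n).$$

This is also true for $\kappa=0$. By (3) and $\psi''\le1$,

$$H_{n+1}\ge\psi(d)-\psi'(d)\|p\|\ge\psi(d-\|p\|)-\tfrac12\|p\|^2.\tag{14}$$

Sum (10) again, and use $\psi\ge0$ and $\kappa\|p\|^2\le1$:

$$
\begin{aligned}
P&\le\big(\tfrac52+\kappa(\bar h+D)\big)\big(\bar h+D+\tfrac12\|p\|^2\big)\\
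&\le3(\bar h+D)+\kappa(\bar h+D)^2+\tfrac54\|p\|^2.
\end{aligned}\tag{15}
$$

**Step 3: the energy inequality.** By convexity and the definition of $R$,

$$B_0F_0+B_0s_0\|g_0\|^2\le\eta\|g_0\|\,d(x_0,x_\star)+\frac{\eta^2\|g_0\|^2}{2400}\le\frac{R^2}3.$$

Summing (9) therefore gives

$$V_n+\sum_{k=0}^n(\xi_k-11)e_k\le\tfrac13R^2+P.\tag{16}$$

The increment $\Delta_k=D_{k+1}-D_k$ satisfies $\Delta_k\le e_k$ and $\kappa\Delta_k^2\le16e_k$. Hence

$$
\begin{aligned}
(\xi_k-11)e_k&\ge189e_k+22\kappa D_k\Delta_k\\
&=189e_k-11\kappa\Delta_k^2+11\kappa(D_{k+1}^2-D_k^2)\\
&\ge13\Delta_k+11\kappa(D_{k+1}^2-D_k^2).
\end{aligned}
$$

Insert this and (15) into (16). Then use $R^2\le2\bar h+\kappa\bar h^2$, $(\bar h+D)^2\le\frac32\bar h^2+3D^2$ and $\|p\|^2\le V_n/100$. The result is

$$\tfrac{79}{80}V_n+10D+8\kappa D^2\le\tfrac{11}6\big(2\bar h+\kappa\bar h^2\big).\tag{17}$$

**Step 4: closing the induction.** By (17),

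$$D\le\bar h/2,\qquad V_n\le4\bar h+2\kappa\bar h^2\le4R^2,\qquad\|p\|\le R/5.$$

We also have $\|p\|^2\le\bar h/6$. If $\kappa\bar h\le6$, this follows from $\|p\|^2\le V_n/100$. Otherwise it follows from $\|p\|^2\le1/\kappa$. By (14) and convexity of $\psi$,

$$\psi(d-\|p\|)\le\bar h+D+\tfrac12\|p\|^2\le\tfrac{19}{12}\psi(R)\le\psi(8R/5).$$

Thus $d\le9R/5$, and the induction is complete.

Next, $\xi_k\le200+11\kappa\bar h\le200+11\sqrt\kappa R\le211\zeta(R)$. Finally, (15) now gives $P\le\frac92R^2+\frac1{20}R^2$. By (6) and (7),

$$B_ks_k\|g_k\|^2\le5\xi_ke_k\le6(\xi_k-11)e_k.$$

So (16) gives $\sum_kB_ks_k\|g_k\|^2\le30R^2$. ∎

### C.3 Proof of Lemma 4.4

**(i)** Write $s=s_{k-1}$, $G=\|g_{k-1}\|$ and $\sigma=Ls$. Let $\beta$ be as in Proposition 3.1 for $(x,y)=(x_k,y_k)$. Applying (1) along the preceding gradient step gives

$$\delta_k\le(\sigma/2-1)sG^2-\beta,\qquad\|\operatorname{Grad}f(x_k)\|\le(1+\sigma)G.$$

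By (2), $\lambda^2<1.09$ and $(u+v)^2\le1.1u^2+11v^2$,

$$\|g_k\|^2\le1.2(1+\sigma)^2G^2+24L\beta.$$

Let $b=\min\{1+\gamma_{k-1},1/(100\sigma)\}$, so that $b\le1.002$ and $b\sigma\le0.01$. Then

$$
\begin{aligned}
\delta_kb+s\|g_k\|^2b^2&\le sG^2\big(0.005-b+1.2(b+0.01)^2\big)+b\beta(24b\sigma-1)\\
&\le\tfrac14sG^2.
\end{aligned}
$$

For the last step, note that the quadratic in $b$ is convex and is below $1/4$ at both $0$ and $1.002$. Thus $b_k\ge b$, and $B_k\ge bB_{k-1}$. The claim follows from $1+\gamma_{k-1}=A_k^2/A_{k-1}^2$ and $B_{k-1}/s\ge A_{k-1}\ge A_k/1.01$.

**(ii)** The definition of $t_k$ gives $\gamma_k^{-2}\le\bar\xi(12\bar\xi+A_k)$. Also $\sqrt{1+\gamma_k}\ge1+0.49\gamma_k$.

If $A_k\le4\bar\xi$, then $\gamma_k\ge1/(4\bar\xi)$, so $A_{k+1}\ge e^{1/(9\bar\xi)}A_k$. Hence $A_k\ge\min\{e^{k/(9\bar\xi)},4\bar\xi\}$ for all $k$. Since $2k_0\le20\bar\xi\log(4\bar\xi)$, this proves the first bound.

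For $k\ge k_0$ we have $A_k\ge4\bar\xi$, so $\gamma_k\ge1/(2\sqrt{\bar\xi A_k})$. Therefore

$$A_{k+1}\ge A_k+0.245\sqrt{A_k/\bar\xi}\ge\Big(\sqrt{A_k}+\frac1{9\sqrt{\bar\xi}}\Big)^2.$$

Summing gives $\sqrt{A_k}\ge2\sqrt{\bar\xi}+(k-k_0)/(9\sqrt{\bar\xi})$, which proves the second bound. ∎

### C.4 Proof of Proposition 4.5

Since $D_k$ is bounded, its increments tend to zero, and they eventually equal $e_k$. Hence $\sum_ke_k<\infty$, and $\xi_k$ is bounded. By (7), $\|p_k\|/t_k\to0$ and $s_k\|g_k\|\to0$. So the radius of $\Omega_k$ tends to zero, and all sufficiently late iterations are regular. We consider only these iterations.

**The rate.** Take $z=x_\star$. The sequence $H_k$ is bounded, so (10) gives $\sum_k\gamma_kB_kF_k<\infty$. By (9), the nonnegative sequence $V_k$ then converges. By (6) and (7),

$$\gamma_kV_k\le\gamma_kB_kF_k+\Big(\frac54\gamma_k\xi_k+\frac{\xi_{k+1}}{\xi_k}\Big)e_k,$$

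so $\sum_k\gamma_kV_k<\infty$. Lemma 4.4(ii) gives $A_k\to\infty$, and hence $\sum_k\gamma_k=\infty$. It follows that $V_k\to0$.

By Lemma 4.4(i), $B_k/A_k$ is bounded away from zero. Thus $F_k\le V_k/B_k=o(1/k^2)$. We also obtain $\|p_k\|\to0$.

**The iterates.** Let $z$ be a cluster point of $x_k$. Then $z\in\mathbb B(x_\star,r_U)$ and $f(z)=f_\star$. Define $h$ and $H_k$ using this $z$, and fix any $r>0$ with $\mathbb B(z,2r)\subseteq U$. Choose $m$ so that $\Omega_k$ has radius less than $r$ for all $k\ge m$, and so that each of

$$h(x_m),\qquad\sup_{k\ge m}2r\|p_k\|,\qquad\sup_k D_k-D_m$$

is less than $\psi(r)/4$.

Suppose $d(x_i,z)<r$ for $m\le i\le k$, as is true for $k=m$. Then (10) applies to these iterations with $O=\mathbb B(z,2r)$. Together with (3), it gives

$$h(x_{k+1})\le h(x_m)+2r\|p_m\|+2r\|p_{k+1}\|+D_{k+1}-D_m<\psi(r).$$

By induction, $d(x_k,z)<r$ for all $k\ge m$. Hence $x_k\to z$. Since $d(x_k,y_k)\to0$, also $y_k\to z$. ∎

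### C.5 Proof of Theorem 4.1

Corollary 4.3 keeps the iterates in $U$. If $g_k=0$, convexity along a minimizing geodesic to $x_\star$ shows that $y_k$ is a minimizer.

Suppose now that the method does not stop. Induction with Lemma 4.4(i) gives

$$B_k\ge\min\{\eta A_k^2,\ A_k/(101L)\}.$$

Since $B_kF_k\le V_k\le4R^2$,

$$F_k\le4R^2\max\left\{\frac{101L}{A_k},\frac1{\eta A_k^2}\right\}.$$

Apply Lemma 4.4(ii) with $\bar\xi=211\zeta$. This proves (i). Since $A_k\ge1$, it also proves the first bound in (ii).

For the gradient bound, let $k\ge4k_0$ and $k/2\le i\le k$. Then $A_i\ge4\bar\xi$ and $B_i\ge A_i/(101L)$, so $s_i\ge1/(404L)$. Also $A_i\ge k^2/(1296\bar\xi)$. Hence

$$\sum_{k/2\le i\le k}B_is_i\ge\frac{ck^3}{\zeta L^2}$$

for a universal $c>0$. Combining this with $\sum_iB_is_i\|g_i\|^2\le30R^2$ completes the proof of (ii).

Part (iii) follows from Corollary 4.3 and Proposition 4.5. ∎
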